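# A Short Proof of the Exponential Convergence of Ordinal Comparison in Regenerative Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai proved that ordinal comparison of finitely many regenerative systems with distinct performance values converges exponentially fast. The assumptions are that the reward is bounded, that the cycles are nondegenerate, and that the initial delay and the cycle times have a finite exponential moment. We derive this theorem from one sample-path inequality and one geometric series. No renewal theory or martingale is used, and no probability estimate is needed for the number of cycles or for the cycle in progress. The same argument covers the time average and the ratio estimate, permits any dependence between designs, and bounds the probability of a wrong selection at any time after $t$.

**Key Words.** Ordinal comparison, regenerative simulation, exponential convergence, perturbed random walks.

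## 1. Introduction

This paper concerns the speed with which simulation identifies a good design of a discrete event dynamic system. In ordinal comparison, finitely many designs are simulated up to time $t$, and the one with the best observed performance is selected. The simulation is regenerative if each trajectory, after an initial delay, breaks into independent and identically distributed (i.i.d.) cycles.

Ordinal optimization was proposed by Ho, Sreenivas, and Vakili (Ref. 1). Glasserman and Vakili (Ref. 2) obtained an exponential rate for comparing two finite-state Markov chains. Dai (Ref. 3, Theorems 4.1 and 4.2) established such a rate for regenerative systems under Assumptions (A2)–(A4) below. His first theorem treats the time average. His second treats the ratio estimate and also assumes that the designs are simulated independently. The subject was developed further by Xie (Ref. 4) and, for dependent designs, by Dai and Chen (Ref. 5); see also the book by Ho, Zhao, and Jia (Ref. 6).

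The difficulty is that time $t$ does not correspond to a fixed number of cycles. The number completed is random and depends on their rewards, and the cycle in progress does not in general have the law of an ordinary cycle. Ref. 3 meets these problems with a bound on the generating function of the renewal count and with the key renewal theorem. Later deviation bounds for regenerative and renewal-reward processes use tilted renewal measures, large deviation theory, or stopped supermartingales (Refs. 7–10).

Both problems can be avoided. We allow the accumulated reward an error $\epsilon t$, and give each completed cycle a share of this allowance equal to $\epsilon$ times its length. The remaining error is then bounded by a term of a sequence $D_0,D_1,\ldots$ that does not depend on $t$ and has negative drift. The Chernoff bounds for this sequence are summable over all indices, so we never need to know which index corresponds to $t$.

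The ingredients are classical. Reducing a wrong selection to a deviation of a single design is standard in ordinal optimization (Refs. 4 and 6). Bounding a cumulative process by a line plus an excess with an exponential tail is familiar from queueing theory (Ref. 11). Maxima of processes with regenerative increments have been studied through perturbed random walks (Ref. 12), and geometric sums of Chernoff bounds for such walks appear, for example, in Ref. 13, proof of Proposition 6. Our contribution is to combine them into a short, self-contained proof of both of Dai's theorems.

Section 2 states the selection problem. Section 3 gives the proof and compares it with earlier arguments. Section 4 makes the constants explicit, and Section 5 concludes.

## 2. Problem Statement

We keep the setting and the assumption labels of Ref. 3. Let $\Theta=\{\theta_1,\ldots,\theta_N\}$ be the set of designs. Each design has a right-continuous, piecewise-constant state process $\{X(\theta,t),t\ge0\}$. These processes are defined on one probability space, and their joint law is arbitrary. An estimate $L(\theta,t)$ is computed from the trajectory on $[0,t]$. It is related to the performance measure $J(\theta)$ by

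**(A1)** $\lim_{t\to\infty}L(\theta,t)=J(\theta)$, a.s.

For the systems considered here, (A1) will be proved rather than assumed.

Number the designs so that $J(\theta_1)\ge\cdots\ge J(\theta_N)$. For $1\le M<N$, the good and bad designs are

$$\Theta_g=\{\theta_1,\ldots,\theta_M\},\qquad \Theta_b=\{\theta_{M+1},\ldots,\theta_N\}.$$

We require that

$$\Delta=J(\theta_1)-J(\theta_{M+1})>0. \tag{1}$$

This holds in Ref. 3, where all the performance values are distinct. The indicator process is

$$I_{M,N}(t)=\begin{cases}1,&\text{if }\max_{\sigma\in\Theta_g}L(\sigma,t)\ge\max_{\theta\in\Theta_b}L(\theta,t),\\0,&\text{otherwise.}\end{cases}$$

The problem is to bound $\operatorname{Prob}[I_{M,N}(t)=0]$. When $M=N$, there is no bad design and nothing to prove.

## 3. Regenerative Simulation

Fix a design and omit $\theta$ from the notation. Let $0\le\tau_0\le\tau_1\le\cdots$ be its regeneration times, and let $l$ be the reward function. Put $T_0=\tau_0$ and

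$$T_i=\tau_i-\tau_{i-1},\qquad W_i=\int_{\tau_{i-1}}^{\tau_i}l(X(u))\,du,\qquad i\ge1.$$

Regeneration means that the future seen from $\tau_i$, including the later cycle times, has a law that does not depend on $i$ and is independent of $\tau_0,\ldots,\tau_i$ and the earlier trajectory. We use only the following consequence: *the pairs $(W_i,T_i)$, $i\ge1$, are i.i.d. and independent of $T_0$.*

The assumptions on each design are:

**(A2)** $E[e^{\lambda T_0}]$ and $E[e^{\lambda T_1}]$ are finite for some $\lambda>0$;

**(A3)** $\operatorname{Prob}[T_1>0]>0$;

**(A4)** $|l(x)|\le B$ for all $x$, where $0<B<\infty$.

Write

$$U_n=\sum_{i=1}^nT_i,\qquad V_n=\sum_{i=1}^nW_i,\qquad U_0=V_0=0.$$

Let $K(t)$ be the number of indices $i\ge1$ with $\tau_i\le t$. By (A3), $U_n\to\infty$ a.s., so outside one null set $K(t)$ is finite for all $t$. For $t>0$, the time average and the ratio estimate are

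$$L_1(t)=\frac1t\int_0^t l(X(u))\,du,\qquad L_2(t)=\frac{V_{K(t)}}{U_{K(t)}}.$$

We set $L_2(t)=0$ when the denominator vanishes; Remark 3.1 shows that this choice is immaterial. Finally, put

$$J=E[W_1]/E[T_1].$$

Since $|W_i|\le BT_i$, the numbers $J$, $L_1(t)$, and $L_2(t)$ all lie in $[-B,B]$.

**Lemma 3.1.** Assume (A2)–(A4), and let $L$ be $L_1$ or $L_2$. For each $\epsilon>0$, there are constants $s>0$ and $C<\infty$ such that

$$\operatorname{Prob}\Big[\sup_{u\ge t}|L(u)-J|>2\epsilon\Big]\le Ce^{-s\epsilon t},\qquad t>0. \tag{2}$$

In particular, (A1) holds with this $J$.

**Proof.** For $n\ge0$, define

$$D_n=|V_n-JU_n|-\epsilon U_n+2B(T_0+T_{n+1}).$$

*Step 1: Sample-path inequality.* Let $u>0$ and $n=K(u)$. Since $U_n\le u<\tau_{n+1}$,

$$0\le u-U_n\le T_0+T_{n+1}. \tag{3}$$

Both estimates satisfy

$$uL(u)=V_n+(u-U_n)a,\qquad\text{for some }a\in[-B,B].$$

For $L_1$, the last term is the reward earned outside the $n$ completed cycles. For $L_2$, take $a=L_2(u)$. Subtracting $uJ$ and using (3), we obtain

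$$u|L(u)-J|\le|V_n-JU_n|+2B(T_0+T_{n+1})=D_n+\epsilon U_n\le D_n+\epsilon u. \tag{4}$$

Hence, on the event in (2), $D_n\ge\epsilon t$ for some $n\ge0$.

*Step 2: Geometric series.* The two random variables

$$Z_\pm=\pm(W_1-JT_1)-\epsilon T_1$$

satisfy $|Z_\pm|\le(2B+\epsilon)T_1$. By (A2), their moment generating functions are finite near $0$. At $0$, these functions have value $1$ and derivative $E[Z_\pm]=-\epsilon E[T_1]<0$. We can therefore fix $s>0$ so small that

$$\rho=\max_\pm E[e^{sZ_\pm}]<1,\qquad G=E[e^{2BsT_0}]\,E[e^{2BsT_1}]<\infty.$$

For each fixed $n$, the delay $T_0$, the first $n$ pairs $(W_i,T_i)$, and $T_{n+1}$ are independent. Since $e^{|x|}\le e^x+e^{-x}$, this gives $E[e^{sD_n}]\le2G\rho^n$. By the union bound and the Markov inequality,

$$\operatorname{Prob}[D_n\ge\epsilon t\text{ for some }n\ge0]\le\sum_{n=0}^\infty2G\rho^ne^{-s\epsilon t}=\frac{2G}{1-\rho}\,e^{-s\epsilon t}. \tag{5}$$

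This proves (2). Letting $t\to\infty$ in (2), for $\epsilon=1,1/2,1/3,\ldots$, gives (A1). □

The next theorem contains Theorems 4.1 and 4.2 of Ref. 3.

**Theorem 3.1.** Suppose that every design is regenerative and satisfies (A2)–(A4), and that (1) holds. Let the designs be compared by $L_1$ or by $L_2$. Then, whatever the dependence between designs, there are constants $\alpha>0$ and $C'<\infty$ such that

$$\operatorname{Prob}[I_{M,N}(u)=0\text{ for some }u\ge t]\le C'e^{-\alpha t},\qquad t>0. \tag{6}$$

In particular,

$$\operatorname{Prob}[I_{M,N}(t)=0]=O(e^{-\alpha t}),\qquad \operatorname{Prob}[I_{M,N}(t)=1]=1-O(e^{-\alpha t}),$$

and $(E[(I_{M,N}(t)-1)^2])^{1/2}=O(e^{-\alpha t/2})$.

**Proof.** If $|L(\theta,u)-J(\theta)|\le\Delta/2$ for every $\theta\in\{\theta_1\}\cup\Theta_b$, then

$$L(\theta_1,u)\ge J(\theta_1)-\Delta/2=J(\theta_{M+1})+\Delta/2\ge\max_{\theta\in\Theta_b}L(\theta,u),$$

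so $I_{M,N}(u)=1$. Apply Lemma 3.1 with $\epsilon=\Delta/4$ to these $N-M+1$ designs and add the bounds. This gives (6), with $\alpha$ the smallest of the exponents. The other claims follow, since $E[(I_{M,N}(t)-1)^2]=\operatorname{Prob}[I_{M,N}(t)=0]$. □

**Remark 3.1. Vanishing Denominator.** Suppose that $u\ge t$ and that $U_n=0$ for $n=K(u)$. By (3), $D_n\ge2Bu\ge\epsilon t$, because $\epsilon=\Delta/4\le B/2$. This case is thus already counted in (5). Consequently, (6) holds whatever value is assigned to an undefined ratio.

**Remark 3.2. Comparison with Earlier Arguments.** The steps of the proofs in Ref. 3 are replaced as follows.

| Task | Ref. 3 | Present proof |
|---|---|---|
| Identify $J$ | Quoted ergodic theorem, stated for aperiodic cycles | Follows from (2), without aperiodicity |
| Control the number of cycles | Quoted bound on $E[z^{K(t)}]$, then a split by the size of $K(t)$ | Not needed |
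| Control the cycle in progress | Law of the backward recurrence time and key renewal theorem | Term $T_{n+1}$, with $n$ fixed |
| Separate dependent factors | Repeated Cauchy–Schwarz inequalities | Not needed |
| Treat the ratio estimate | Second proof, for independent designs | Take $a=L_2(u)$ |

The later deviation bounds aim at sharper or more general conclusions, and a proof of Theorem 3.1 through them would inherit their machinery. Tsirelson (Ref. 7) works with a uniform renewal theorem for tilted laws. Cattiaux, Colombani, and Costa (Ref. 8) start from a large deviation principle for empirical measures. Zamparo (Ref. 9, Section 2.3) also sums over the possible numbers of cycles, but cuts off the sum by a separate estimate of the renewal count, partitions the range of the last renewal time, and applies Cramér's theory. Banerjee and Alquier (Ref. 10), in discrete time, truncate the cycles, stop an exponential supermartingale, and then remove the last cycle.

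The term $-\epsilon U_n$ in $D_n$ makes all these steps unnecessary here. It costs at most $\epsilon u$ in (4), and it gives $\rho<1$, so that the sum in (5) needs no cutoff. Refs. 4–6 are cited from recollection, and we do not claim a step-by-step comparison with them or priority for allowing dependent designs.

## 4. Explicit Constants

The proof of Dai's theorems is complete. A specific choice of $s$ also shows how the bound depends on the gap $\Delta$.

**Corollary 4.1.** Under the assumptions of Theorem 3.1, let $\lambda,A,\mu>0$ be such that, for every design,

$$E[e^{\lambda T_0}]\le A,\qquad E[e^{\lambda T_1}]\le A,\qquad E[T_1]\ge\mu.$$

Then (6) holds with

$$\alpha=\frac{\mu\lambda^2\Delta^2}{288AB^2},\qquad C'=\frac{4(N-M+1)A^2}{\alpha\mu}.$$

**Proof.** Take $\epsilon=\Delta/4$, $h=\lambda/(3B)$, and $s=\epsilon\mu h^2/(2A)$, so that $s\epsilon=\alpha$. From $\epsilon\le B/2$ and $\lambda\mu\le A$, we get $h|Z_\pm|\le\lambda T_1$ and $s\le h$. Comparing power series term by term gives

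$$e^{sz}\le1+sz+(s/h)^2e^{h|z|},\qquad z\in\mathbb R.$$

Therefore,

$$\rho\le1-s\epsilon\mu+(s/h)^2A=1-\alpha\mu/2.$$

Also, $2Bs\le\lambda$, so $G\le A^2$. Insert these bounds in (5) and sum over the $N-M+1$ designs. □

## 5. Conclusions

Under (A2)–(A4) and the gap condition (1), the exponential convergence of ordinal comparison in regenerative simulation follows from the sample-path inequality (4) and the geometric series (5). The argument treats both estimates at once. It also shows that the time of the last wrong selection has an exponential tail.

We have not tried to optimize the exponent. The best exponent depends in general on the joint law of the designs, and the union bound in Theorem 3.1 discards that information.
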